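\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\hbt}{{\hat{\boldsymbol{\theta}}}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}

\title{Optimal confidence bands for system lifetimes with arbitrarily many unknown load-sharing parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Based on sequential order statistics from $r$ load-sharing systems with exponential components, a confidence band is constructed for the distribution function of the system lifetime when all $m$ load-sharing parameters are unknown. The band keeps its confidence level for every $r$ and $m$. As $r$ grows, its width, measured in pointwise standard errors, attains the smallest possible constant at every parameter. No relation between $m$ and $r$ is required. For failure probabilities between $\delta$ and $1-\delta$, the worst case of this constant grows like $(2\ln\ln\min\{m,\ln(1/\delta)\})^{1/2}$, whereas projecting a confidence ellipsoid costs $m^{1/2}$. The main tool is a dimension-free bound on the curvature of the quantiles of weighted sums of exponential variables. As a by-product, a closed-form band for small samples is obtained. An unknown location parameter and other baseline distributions are also treated.

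\textbf{Keywords:} confidence band; finite sample inference; high-dimensional parameter; load-sharing system; log-concavity; sequential order statistics
\end{abstract}

\section{Introduction}

In a load-sharing system, each component failure changes the stress on the components that still work. Sequential order statistics (SOSs) are a standard model for the failure times of such systems; see \cite{Kam,CraKam}. Applications of load-sharing models range from pairs of motors to the tension wires of a concrete beam; see \cite{MieBed20,Lec}.

The experiment is as follows. We test $r$ independent systems, each of which has $n$ components and breaks down at the $m$-th component failure. After $j-1$ failures, every surviving component works at $\alpha_j$ times a baseline hazard rate. The $m$ failure times of each system are recorded. The aim is a statement about the failure probability of a new system that holds at all times simultaneously, that is, a confidence band for the cumulative distribution function (cdf) of the system lifetime.

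Parametric bands are usually derived from a confidence region or from a Kolmogorov-Smirnov type statistic; see \cite{KanSri,CheIle,JenMee,MieBed17}, and \cite{Fre} for a band of minimum area in the normal family. Bedbur and Mies \cite{BedMie} develop both methods for the exponential distribution under progressive censoring. In their Section 5.1, they obtain exact bands for the system cdf, provided that $\alpha_1,\dots,\alpha_m$ are known. In practice, these parameters have to be estimated as well. For unknown $\alpha$'s, there are estimators \cite{CraKam,BalBeuKam}, exact tests \cite{MieBed20}, and asymptotic nonparametric bands for the baseline cdf \cite{BedKoeMie}. Finite sample limits for the reliability of a system at one fixed time go back to \cite{Bue}; see \cite{Li} for recent work. We are not aware of an earlier band for the system cdf that combines a guaranteed level with efficient width, even for fixed $m\geq2$.

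Both classical methods run into difficulties here. The Kolmogorov-Smirnov type statistic is no longer pivotal. A confidence ellipsoid for the $m$ parameters gives a band that extends about $\sqrt m$ standard errors to either side. Moreover, a system may have far more components than there are systems on test. Plug-in estimators of nonlinear functionals in such high dimensions generally need a bias correction; cf.\ \cite{KolWah}.

The present work shows that the number of unknown parameters costs almost nothing. We construct a region with exact confidence level whose band is asymptotically as narrow as any valid band can be. This holds with the sharp constant, at every parameter, and for $m$ growing arbitrarily fast with $r$. We also determine the worst case of the constant, which obeys a law of the iterated logarithm.

The paper is organized as follows. Section \ref{s:model} introduces the model and two structural properties of its quantiles. The bands and their optimality are the subject of Section \ref{s:bands}, and Section \ref{s:ex} compares them with the classical ones. Extensions are given in Section \ref{s:ext}, and Section \ref{s:con} concludes. The proofs are in the appendix.

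\section{Sequential order statistics}\label{s:model}

Let $X_{i,1}\leq\dots\leq X_{i,m}$, $1\leq i\leq r$, be the failure times, and let the baseline cdf be $1-\exp\{-(x-\mu)/\sigma\}$, $x>\mu$. We take $\mu=0$ until Section \ref{ss:loc}. With $X_{i,0}=\mu$, the spacings $X_{i,j}-X_{i,j-1}$ are independent and exponential with means $\theta_j=\sigma/((n-j+1)\alpha_j)$; see \cite{CraKam}. The unknown parameter is thus $\bt\in\Theta=(0,\infty)^m$. Its maximum likelihood estimator $\hbt$ consists of the average spacings. The ratios $G_j=\hat\theta_j/\theta_j$ are independent gamma variables with shape $r$ and mean $1$, and we put $\xi_j=\sqrt r(G_j-1)$.

The system lifetime is distributed as
\[
T=\theta_1E_1+\dots+\theta_mE_m
\]
with independent standard exponential $E_j$. Let $F_\bt$, $f_\bt$, and $Q_\bt$ be its cdf, density, and quantile function. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the componentwise product, and $\bZ$ for a standard normal vector in $\R^m$. For $u\in(0,1)$, define
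\[
\bw_\bt(u)=\bt\circ\nabla_\bt Q_\bt(u),\qquad s_\bt(u)=|\bw_\bt(u)|,\qquad \bn_\bt(u)=\frac{\bw_\bt(u)}{s_\bt(u)}.
\]
The Fisher information for $(\ln\theta_j)_j$ is $r$ times the identity matrix. Hence $s_\bt(u)/\sqrt r$ is the Cram\'er-Rao standard error for $Q_\bt(u)$.

Precision is required on a range $J=[\delta,1-\delta]$ of failure probabilities, where $0<\delta\leq1/2$. We set
\[
\ell(u)=1-\ln\min\{u,1-u\},\qquad M=\min\{m,\,9\,\ell(\delta)^3\}.
\]
The first lemma shows that $\bn_\bt(u)$ moves little, and monotonically, as $u$ varies.

\begin{lemma}\label{la:order}
Let $\theta_1\geq\dots\geq\theta_m$, $\bs a(u)=\bw_\bt(u)/w_{\bt,1}(u)$, and $V(u)=|\bs a(u)|^2$.
\begin{itemize}
\item[(a)] We have $1=a_1(u)\geq\dots\geq a_m(u)>0$. For $u<u'$, the ratio $a_j(u')/a_j(u)$ is nonincreasing in $j$, and hence at most $1$.
\item[(b)] $V$ is continuous and nonincreasing, and $V(\delta)\leq M\,V(1-\delta)$.
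\end{itemize}
\end{lemma}

The second lemma shows that $Q_\bt(u)$ is almost linear in $\bt$. Its constants do not involve $m$, and part (b) allows individual coordinates to change by large factors.

\begin{lemma}\label{la:curv}
Let $\bt\in\Theta$, $\bv\in\R^m$, and $u\in(0,1)$. Omitting the argument $u$, put $\varepsilon=|\bn_\bt\circ\bv|$.
\begin{itemize}
\item[(a)] The second derivative of $t\mapsto Q_{\bt\circ(\bs1+t\bv)}$ at $0$ has modulus at most $30\,\ell\,\varepsilon^2s_\bt$.
\item[(b)] If $\bt'=\bt\circ(\bs1+\bv)\in\Theta$ and $\ell\varepsilon\leq1/125$, then
\begin{gather*}
|\ln(s_{\bt'}/s_\bt)|\leq62\,\ell\varepsilon,\qquad|\bn_{\bt'}-\bn_\bt|\leq62\,\ell\varepsilon,\\
|Q_{\bt'}-Q_\bt-\langle\bw_\bt,\bv\rangle|\leq100\,\ell\varepsilon^2\min\{s_\bt,s_{\bt'}\}.
\end{gather*}
\end{itemize}
\end{lemma}

\section{Confidence bands for the system cdf}\label{s:bands}

We describe a band $B$ by its horizontal sections, which are random intervals $B(u)$, $u\in(0,1)$. The band covers $F_\bt$ if $Q_\bt(u)\in B(u)$ for all $u$. It has confidence level $1-p\in(0,1)$ if this happens with $P_\bt$-probability at least $1-p$ for every $\bt\in\Theta$. Throughout, $p$ is fixed. As for the equal precision bands of \cite{Nai}, the half-width is measured in standard errors:
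\[
W_\bt(B)=\sup_{u\in J}\frac{\text{length of }B(u)}{2s_\bt(u)/\sqrt r}.
\]
Endpoints and suprema over $u$ are assumed measurable for the completed $\sigma$-field. This holds for $B_1$ and $B_2$ below, whose boundaries are monotone in $u$ and are extrema of a continuous function over the sections of a Borel set.

\subsection{An Optimal Band based on a Confidence Region}

For $\bs z\in\R^m$, let
\[
K_\bt(\bs z)=\sup_{u\in J}|\langle\bn_\bt(u),\bs z\rangle|,\qquad
D_\bt(\bs z)=\max_{1\leq k\leq m}\Big(\frac1k\sum_{j=1}^kz_{[j]}^2\Big)^{1/2},
\]
where $[1],\dots,[m]$ lists the indices by decreasing $\theta_j$, with ties broken by index. The statistic $K_\bt(\bx)$ is a linearized and standardized Kolmogorov-Smirnov type statistic. The statistic $D_\bt(\bx)$ will control the error of linearization. As in \cite{BerBoo}, only a vanishing share of the error probability is spent on this auxiliary task.

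The distribution of $D_\bt(\bx)$ is free of $\bt$. Let $d$ be its $(1-p_r)$-quantile, where $p_r=p/(2+2\ln r)$. Running averages form a reverse martingale, so Doob's inequality gives $d^2\leq1/p_r$ for all $m$. Let $c_r(\bt)$ be the smallest $c$ with
\[
P\big(K_\bt(\bx)\leq c,\ D_\bt(\bx)\leq d\big)=1-p.
\]
It exists because $K_\bt$ is a nonzero seminorm, so that $K_\bt(\bx)$ has a continuous distribution. Both constants can be simulated. With $\bx(\bt)=\sqrt r(\hat\theta_j/\theta_j-1)_j$, define
\begin{align*}
C&=\{\bt\in\Theta:\ K_\bt(\bx(\bt))\leq c_r(\bt),\ D_\bt(\bx(\bt))\leq d\},\\
B_1(u)&=\Big[\inf_{\bt\in C}Q_\bt(u),\ \sup_{\bt\in C}Q_\bt(u)\Big].
\end{align*}
Note that $\hbt\in C$. Finally, let $c(\bt)$ be the $(1-p)$-quantile of $K_\bt(\bZ)$.

In all limits as $r\to\infty$, the dimension $m=m_r$ and the true parameter $\bt=\bt_r\in(0,\infty)^{m_r}$ are \emph{arbitrary} sequences. The limits are therefore uniform in $m$ and $\bt$.

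\begin{theorem}\label{thm:band}
\begin{itemize}
\item[(a)] For all $r$, $m$, and $\delta$, the region $C$ has exact confidence level $1-p$, and $B_1$ has confidence level $1-p$.
\item[(b)] Let $r\to\infty$, where $\delta=\delta_r$ may vary subject to $\ln(1/\delta)\leq r^{1/3}$. Then, for every $\eta>0$,
\[
P_\bt\big(W_\bt(B_1)\leq c(\bt)+\eta\big)\to1.
\]
\item[(c)] For fixed $\delta$, the coverage probability of $B_1$ tends to $1-p$. So does the probability that $|Q_\bt(u)-Q_\hbt(u)|\leq c(\hbt)s_\hbt(u)/\sqrt r$ for all $u\in J$.
\end{itemize}
\end{theorem}

By part (c), no confidence is wasted asymptotically in passing from $C$ to its band, as with the exhaustive regions of \cite{MieBed17,BedMie}. Part (c) also justifies the plain delta method in every dimension, even though $\max_j\hat\theta_j/\theta_j$ diverges when $m$ grows fast enough. The constant $c(\bt)$ cannot be lowered at any parameter.

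\begin{theorem}\label{thm:lower}
Let $\delta$ be fixed. For each $r$, let $B^{(r)}$ be any band with confidence level $1-p$. Then, for every $\eta>0$,
\[
\liminf_{r\to\infty}P_\bt\big(W_\bt(B^{(r)})>c(\bt)-\eta\big)>0.
\]
\end{theorem}

\subsection{The Critical Value}

Theorems \ref{thm:band} and \ref{thm:lower} identify $c(\bt)$ as the price of simultaneous inference. Its worst case has the form known from the maximum of a standardized random walk \cite{DarErd}.

\begin{theorem}\label{thm:crit}
\begin{itemize}
\item[(a)] Let $y>0$ solve $(1+y\ln M)e^{-y}=p/4$. For all $r$, $m$, $\delta$, and $\bt$,
\[
c(\bt)\leq e^{1/(2y)}\sqrt{2y},\qquad c_r(\bt)\leq\bar c_r:=e^{1/(2y)}\big(\sqrt{2y}+y/\sqrt r\big).
\]
If $u\in J$ and $\Delta_u:=\ell(u)d/\sqrt r\leq1/125$, then every $x\in B_1(u)$ satisfies
\begin{equation}\label{eq:outer}
|x-Q_\hbt(u)|\leq\big(\bar c_re^{62\Delta_u}+100\,d\Delta_u\big)\,s_\hbt(u)/\sqrt r.
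\end{equation}
\item[(b)] As $L=\min\{m,\ln(1/\delta)\}\to\infty$,
\[
\sup_{\bt\in\Theta}c(\bt)=(1+o(1))\sqrt{2\ln\ln L}.
\]
The supremum is asymptotically attained by the parallel system without load sharing, i.e., for $n=m$ and $\alpha_1=\dots=\alpha_m$.
\end{itemize}
\end{theorem}

In particular, the critical value is bounded in $m$ for fixed $\delta$. The numerical constants in \eqref{eq:outer} are crude, so that this bound applies only to very large $r$. They do not enter the definition of $B_1$.

\subsection{A Closed-Form Band for Small Samples}

The boundaries of $B_1$ have to be found by numerical optimization. The following band only requires the quantile function at $\hbt$ and two simulated constants. Let $\beta=3+2\ln(1/\delta)$ and
\[
R_-=\min_{1\leq k\leq m}\Big(\prod_{j=1}^kG_{[j]}\Big)^{1/k},\qquad
R_+=\max_{1\leq k\leq m}\Big(\frac1k\sum_{j=1}^kG_{[j]}^\beta\Big)^{1/\beta}.
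\]
The joint distribution of $(R_-,R_+)$ is free of $\bt$.

\begin{theorem}\label{thm:closed}
We have $Q_\hbt(u)\geq R_-Q_\bt(u)$ for all $u$, and $Q_\hbt(u)\leq R_+Q_\bt(u)$ for $u\leq1-\delta$. Hence, if $b_-,b_+>0$ satisfy $P(R_-\geq b_-,R_+\leq b_+)\geq1-p$, then
\[
B_2(u)=\big[\,Q_\hbt(\min\{u,1-\delta\})/b_+,\ Q_\hbt(u)/b_-\big]
\]
defines a band with confidence level $1-p$.
\end{theorem}

By the strong law of large numbers, $b_-$ and $b_+$ can be chosen independently of $m$. Unlike $B_1$, the band $B_2$ does not adapt its relative width to $\bt$. The inequality for $R_-$ is a form of a known stochastic comparison \cite{BonPal,Yu}. The one for $R_+$ comes from the proof of Lemma \ref{la:curv}.

\section{Example}\label{s:ex}

Suppose that a constant load is shared equally and that hazard rates are proportional to load, so that $\alpha_j=n/(n-j+1)$. The statistician is not told this. All $\theta_j$ are then equal, $\bn_\bt(u)$ is constant, and $s_\bt=Q_\bt/\sqrt m$. For $1-p=95\%$, we obtain $c(\bt)=1.96$. To first order, $B_1$ thus has relative half-width $1.96/\sqrt{mr}$ on $J$. This is also the half-width one would obtain with \emph{known} $\alpha$'s.

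By Stirling's inequality, the corresponding vertical half-width $1.96\,xf_\bt(x)/\sqrt{mr}$ is at most $1.96/\sqrt{2\pi r}\approx0.78/\sqrt r$. Kolmogorov's band for the $r$ system lifetimes has half-width $1.36/\sqrt r$ and so needs three times as many systems.

Table \ref{tab} compares $B_1$ with the band generated by the ellipsoid $|\bx(\bt)|^2\leq\chi^2_{1-p}(m)$. For fixed $m$, the width $W_\bt$ of the latter tends to $\chi^2_{1-p}(m)^{1/2}$.

\begin{table}[h!]
\centering
\begin{tabular}{l|rrr}
\toprule
$m$&10&100&1000\\\midrule
$B_1$, equal load sharing&1.96&1.96&1.96\\
$B_1$, upper bound for all $\bt$ and $\delta$&4.1&4.3&4.4\\
Confidence ellipsoid, any $\bt$&4.3&11.2&32.8\\\bottomrule
\end{tabular}
\caption{Limiting half-width in standard errors at level 95\%. The second row is Theorem \ref{thm:crit}(a) with $M=m$.}\label{tab}
\end{table}

\section{Generalizations and Extensions}\label{s:ext}

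\subsection{Unknown Location Parameter}\label{ss:loc}

Let $\mu$ be unknown, $r\geq2$, and $\hat\mu=\min_iX_{i,1}$. Remove the system that attains the minimum and subtract $\hat\mu$ from the remaining failure times. By lack of memory, this yields a sample of $r-1$ systems with location $0$ that is independent of $\hat\mu$. Compute $\hbt$ and $B_1$ from it, at level $1-p+p/r$.

The ratio $r(\hat\mu-\mu)/\hat\theta_1$ has the $\mathrm F(2,2r-2)$-distribution, whose $(1-p/r)$-quantile is
\[
t_r=(r-1)\big((r/p)^{1/(r-1)}-1\big)=O(\ln r).
\]
By Bonferroni's inequality, the sections $B_1(u)+[\hat\mu-t_r\hat\theta_1/r,\hat\mu]$ form a band with confidence level $1-p$.

Formula \eqref{eq:omega} below gives $s_\bt(u)\geq u\max_j\theta_j/2$. For fixed $\delta$, the added interval therefore increases $W_\bt$ by $O_P(r^{-1/2}\ln r)$. The change of level is negligible by \eqref{eq:sep}, so Theorem \ref{thm:band}(b) remains true for fixed $\delta$. Theorem \ref{thm:lower} remains true because the model has only been enlarged.

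\subsection{Other Baselines and Related Models}

If the baseline cdf is $1-\exp\{-(\Lambda(x)-\mu)/\sigma\}$ for a known, continuous, and strictly increasing $\Lambda$, all results apply to the data $\Lambda(X_{i,j})$, with widths measured on the $\Lambda$-scale. This covers Pareto baselines and Weibull baselines with known shape; cf.\ \cite{BedMie}, Section 5.2. Since only independent exponential spacings are used, the results also hold for cold standby systems with different exponential components and for passage times of pure birth processes with unknown rates.

\section{Conclusion}\label{s:con}

For load-sharing systems with exponential components, the cdf of the system lifetime admits a confidence band with guaranteed level although none of the load-sharing parameters is known. The band is first-order optimal in standardized width, uniformly over all numbers of parameters. Its critical value is bounded on every fixed range of failure probabilities and grows at most like $\sqrt{2\ln\ln m}$ in general. A closed-form band is available as well. The optimality statements are asymptotic in the number of systems, and a numerical comparison for small samples is not attempted here.

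\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Preliminaries}

When a single $\bt$ is considered, we relabel so that $\theta_1\geq\dots\geq\theta_m$, put $\lambda_j=1/\theta_j$, drop the index $\bt$, and write $x=Q(u)$. Since $F(x)$ is the integral of $\prod_j\lambda_jxe^{-\lambda_jxt_j}$ over the unit simplex, it is smooth in $(\bt,x)$ for $x>0$. As $f>0$ on $(0,\infty)$, $Q$ is smooth as well.

We use Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave. In particular, $f$ is log-concave. Moreover, $e^{\lambda_1x}f(x)=\lambda_1\E[e^{\lambda_1T'};T'\leq x]$, with $T'=T-\theta_1E_1$, is nondecreasing in $x$.

Weighting the law of $E_j$ by $E_j$ (or by $E_j^2/2$) amounts to adding one (or two) independent copies of $E_j$. With $Y_j=\theta_jE_j$, this gives
\begin{align}
f(x)\,\E[Y_j\mid T=x]&=g_j(x):=\int_0^\infty e^{-\lambda_jt}f(x-t)\,dt,\label{eq:g}\\
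f(x)\,\E[Y_iY_j\mid T=x]&=(1+1_{\{i=j\}})\int_0^\infty\!\!\int_0^\infty e^{-\lambda_it-\lambda_jt'}f(x-t-t')\,dt\,dt'.\label{eq:h}
\end{align}
Since $g_j(x)=P(T\leq x<T+\theta_jE')$ for an independent copy $E'$, it also gives
\begin{equation}\label{eq:cov}
g_j(x)=\E[1-E_j;\,T\leq x]=\E[E_j-1;\,T>x].
\end{equation}

Let $Y=\sum_jv_jY_j$, and let $F_t$ and $Q_t$ belong to $T+tY$. Differentiating $\E\varphi(T+tY)$ for smooth $\varphi$ with $\varphi'$ compactly supported in $(0,\infty)$ shows that, at $t=0$,
\[
\partial_tF_t=-f\,\E[Y\mid T=\cdot\,],\qquad\partial_t^2F_t=(f\,\E[Y^2\mid T=\cdot\,])'.
\]
Differentiating $F_t(Q_t)=u$ twice then yields the formulas of \cite{Gou}: at $t=0$,
\begin{equation}\label{eq:gls}
\partial_tQ_t=\E[Y\mid T=x],\qquad\partial_t^2Q_t=-\frac{\psi'(x)}{f(x)},\qquad\psi(x):=f(x)\Var(Y\mid T=x).
\end{equation}
Hence $w_j(u)=g_j(x)/f(x)$ and $\sum_jw_j(u)=x$.

By log-concavity, $f(x-t)/f(x)$ is nondecreasing in $x$. Thus so is $\omega:=\lambda_1w_1=\E[E_1\mid T=x]$, and
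\begin{equation}\label{eq:omega}
u/2\leq\E[E_1\mid T\leq x]\leq\omega\leq\E[E_1\mid T>x]\leq1-\ln(1-u).
\end{equation}
The outer bounds hold because, among events of a given probability, the conditional mean of $E_1$ is extremal on the tails of $E_1$.

Finally, let $S=\sum_j\nu_j(E_j-1)$. By \eqref{eq:cov}, $f(x)s(u)=|\bs g(x)|=\E[-S;T\leq x]=\E[S;T>x]$. We have $\ln\E e^{-tS}\leq t^2/2$ for $t>0$, and $\ln\E e^{\pm S/2}\leq1/4$. Jensen's inequality gives $t\,\E[\pm S\mid A]\leq\ln\E e^{\pm tS}-\ln P(A)$ for every event $A$. Optimizing over $t$, respectively taking $t=1/2$, we obtain
\begin{equation}\label{eq:level}
|\bs g(x)|\leq u\sqrt{2\ln(1/u)},\qquad|\bs g(x)|\leq2\ell(u)\min\{u,1-u\}.
\end{equation}

\subsection{Proof of Lemma \ref{la:order}}

The first claim of (a) is clear from \eqref{eq:g}. The second is an instance of the composition formula of total positivity \cite{Kar}. For $i<j$ and $x<x'$, the difference $g_i(x')g_j(x)-g_j(x')g_i(x)$ equals
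\[
\iint_{0<t<t'}\big(e^{-\lambda_it'-\lambda_jt}-e^{-\lambda_jt'-\lambda_it}\big)\big(f(x'-t')f(x-t)-f(x'-t)f(x-t')\big)\,dt\,dt'.
\]
Both factors are nonnegative, the second by log-concavity. This proves (a) and the monotonicity of $V$. Continuity follows from the smoothness of $Q$.

The function $q(t)=e^{-\lambda_1t}f(x-t)/g_1(x)$ is a nonincreasing log-concave probability density on $[0,\infty)$ with $q(0)=1/w_1$, and $a_j=\int e^{-(\lambda_j-\lambda_1)t}q(t)\,dt$. We have $q\leq1/w_1$, while the hazard rate of $q$ is nondecreasing and hence at least $1/w_1$. Therefore,
\begin{equation}\label{eq:a}
\frac1{1+(\lambda_j-\lambda_1)w_1}\leq a_j\leq\min\Big\{1,\frac1{(\lambda_j-\lambda_1)w_1}\Big\}.
\end{equation}

Let $V_0=|\bt|^2/\theta_1^2\geq1$. The left inequality gives $a_j\geq(\theta_j/\theta_1)/\max\{1,\omega\}$, so $V\geq V_0/\ell^2$ by \eqref{eq:omega}. If $\omega\geq1/2$, the right inequality gives $a_j\leq3\theta_j/\theta_1$ and thus $V\leq9V_0$. If $\omega<1/2$, then $g_1(x)>u/2$ by \eqref{eq:cov} and \eqref{eq:omega}, so $V=|\bs g|^2/g_1^2\leq8\ln(1/u)$ by \eqref{eq:level}. In both cases, $V\leq9\ell V_0$. Together with $1\leq V\leq m$, this proves (b).

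\subsection{Proof of Lemma \ref{la:curv}}

\emph{The conditional variance.} Log-concavity gives $f(x)f(x-t-t')\leq f(x-t)f(x-t')$ for $t,t'\geq0$. By \eqref{eq:g} and \eqref{eq:h}, the covariance matrix $\Gamma$ of $(Y_j)_j$ given $T=x$ thus satisfies $\Gamma_{ij}\leq0$ for $i\neq j$, and $\Gamma_{jj}\leq w_j^2$. Its rows sum to zero because $\sum_jY_j=T$. Hence
\begin{equation}\label{eq:var}
\Var(Y\mid T=x)=\sum_{i<j}|\Gamma_{ij}|(v_i-v_j)^2\leq2\sum_j\Gamma_{jj}v_j^2\leq2|\bw\circ\bv|^2.
\end{equation}

\emph{The derivative of $\psi$.} If all $v_j$ are equal, then $\psi=0$ and (a) is trivial. Otherwise, $(T,Y)$ has a log-concave density $\phi$ on $\R^2$. We adapt the transport proof of the Pr\'ekopa-Leindler inequality.

For $x,x'>0$, let $q_0$ and $q_1$ be the quantile functions of $Y$ given $T=x$ and $T=x'$. They are continuously differentiable, with $\phi(x,q_0)q_0'=f(x)$ and $\phi(x',q_1)q_1'=f(x')$. For $t\in(0,1)$, put $x_t=(1-t)x+tx'$ and $q_t=(1-t)q_0+tq_1$. Log-concavity and the inequality of arithmetic and geometric means give
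\[
\phi(x_t,q_t)\,q_t'\geq f(x)^{1-t}f(x')^t.
\]
Under the uniform distribution on $(0,1)$, the increasing functions $q_0$ and $q_1$ have nonnegative covariance, so $\Var q_t\geq(1-t)^2\Var q_0$. Substituting $z=q_t$, we obtain
\[
\psi(x_t)=\min_b\int(z-b)^2\phi(x_t,z)\,dz\geq(1-t)^2\Big(\frac{f(x')}{f(x)}\Big)^t\psi(x).
\]
Equality holds at $t=0$. With $\kappa=\psi'(x)/\psi(x)$, differentiation at $t=0$ yields
\begin{equation}\label{eq:kappa}
f(x')\leq e^2f(x)\,e^{\kappa(x'-x)}\qquad\text{for all }x'>0.
\end{equation}
Integrate over $x'<x$ if $\kappa>0$, and over $x'>x$ if $\kappa<0$. Together with \eqref{eq:level}, this gives
\[
|\kappa|\leq\frac{e^2f(x)}{\min\{u,1-u\}}\leq\frac{2e^2\ell}{s}.
\]
By \eqref{eq:gls}, the second derivative in (a) equals $-\kappa\Var(Y\mid T=x)$. Now \eqref{eq:var} and $4e^2<30$ prove (a).

\emph{Proof of (b).} We integrate (a) along a segment, as is done for self-concordant functions \cite{NesNem}. Assume $\bv\neq\bs0$. Let $\bs h=\bt\circ\bv$ and $\bt_t=\bt+t\bs h$ for $t\in[0,1]$. Let $\bs b$ and $H$ be the gradient and the Hessian of $Q$ at $\bt_t$. Put $\bw=\bs b\circ\bt_t$, $s=|\bw|$, and $\rho=|\bs b\circ\bs h|/s$, so that $\rho(0)=\varepsilon$.

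By (a), the symmetric matrix $(H_{ij}/(b_ib_j))$ has operator norm at most $30\ell/s$. Since $\bs b'=H\bs h$, we get $|b_j'/b_j|\leq30\ell\rho$ for every $j$. Consequently,
\[
|\bw'|\leq(30\ell+1)\rho s\leq31\ell\rho s,\qquad\rho'\leq61\ell\rho^2.
\]
The second inequality gives $1/\rho\geq1/\varepsilon-61\ell$, so $\rho\leq2\varepsilon$ on $[0,1]$. The first then bounds both $|(\ln s)'|$ and $|(\bw/s)'|$ by $62\ell\varepsilon\leq1/2$, which proves the first two claims. By (a), the Taylor remainder is at most
\[
15\ell(2\varepsilon)^2\max_ts\leq60\sqrt e\,\ell\varepsilon^2\min_ts\leq100\,\ell\varepsilon^2\min_ts.
\]

\subsection{Proof of Theorem \ref{thm:band}}

Part (a) holds by construction. For the other parts, we first collect five facts. The letter $A$ denotes absolute constants.

\emph{A maximal inequality.} Let $\tau>0$. By Lemma \ref{la:order}(b), $J$ is a union of at most $1+\tau^{-1}\ln M$ closed intervals on each of which $\ln V$ varies by at most $\tau$. Let $u_i$ be their left endpoints. For $u$ in the $i$-th interval, Lemma \ref{la:order}(a) and summation by parts show that $\langle\bs a(u),\bs z\rangle$ is a convex combination of the sums $\sum_{j\leq k}a_j(u_i)z_j$. Thus
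\begin{equation}\label{eq:cells}
K_\bt(\bs z)\leq e^{\tau/2}\max_i\max_k\Big|\sum_{j\leq k}\nu_j(u_i)z_j\Big|.
\end{equation}
For centred iid $\zeta_j$, the choice $\tau=1$ and Doob's $L^2$-inequality give
\begin{equation}\label{eq:L2}
\E K_\bt(\bs\zeta)^2\leq4e(1+\ln M)\,\E\zeta_1^2.
\end{equation}

\emph{An entropy bound.} For $u<u'$, we have $\langle\bs a(u),\bs a(u')\rangle\geq V(u')$, and so
\[
|\bn(u)-\bn(u')|^2\leq2-2\sqrt{V(u')/V(u)}\leq\ln(V(u)/V(u')).
\]
Hence $\bn_\bt(J)$ has a $t$-net consisting of at most $1+t^{-2}\ln M$ of its points. Dudley's inequality bounds the expected supremum of a Gaussian process by a constant times the integral of the square root of its metric entropy; see \cite{BLM}, Chapter 13. For any set $\mathcal V\subseteq\bn_\bt(J)-\bn_{\bt'}(J)$ of vectors of norm at most $t_0$, it yields
\begin{equation}\label{eq:dud}
\E\sup_{\bv\in\mathcal V}|\langle\bv,\bZ\rangle|\leq A\int_0^{t_0}\sqrt{\ln(2+t^{-2}\ln M)}\,dt.
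\end{equation}

\emph{Separation of quantiles.} Since $K_\bt$ is $1$-Lipschitz, the Gaussian isoperimetric inequality (\cite{BLM}, Chapter 10) gives $\Phi^{-1}(P(K_\bt(\bZ)\leq t+\eta))\geq\Phi^{-1}(P(K_\bt(\bZ)\leq t))+\eta$, where $\Phi$ is the standard normal cdf. So there is $\eta^*>0$, depending only on $p$ and $\eta>0$, with
\begin{equation}\label{eq:sep}
P(K_\bt(\bZ)\leq c(\bt)-\eta)+\eta^*\leq1-p\leq P(K_\bt(\bZ)\leq c(\bt)+\eta)-\eta^*.
\end{equation}

\emph{A coupling.} By \cite{Rio}, a standardized sum of $r$ iid variables with finite fourth moment is within quadratic Wasserstein distance $O(r^{-1/2})$ of the standard normal law. We may thus take the pairs $(\xi_j,Z_j)$ to be iid with $\E(\xi_j-Z_j)^2\leq A/r$.

\emph{Linearization.} A nonincreasing probability vector is a mixture of the uniform distributions on $\{1,\dots,k\}$, $1\leq k\leq m$. Applied to $(\nu_j^2)_j$, this gives $|\bn_{\bt'}(u)\circ\bs z|\leq D_{\bt'}(\bs z)$. Hence, if $D_{\bt'}(\bx(\bt'))\leq d$ and $\Delta_u=\ell(u)d/\sqrt r\leq1/125$, Lemma \ref{la:curv}(b) applies to the step from $\bt'$ to $\hbt$. At $u$, it yields
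\begin{equation}\label{eq:lin}
\begin{gathered}
|\ln(s_\hbt/s_{\bt'})|\leq62\Delta_u,\qquad|\bn_\hbt-\bn_{\bt'}|\leq62\Delta_u,\\
\big|\sqrt r(Q_\hbt-Q_{\bt'})-s_{\bt'}\langle\bn_{\bt'},\bx(\bt')\rangle\big|\leq100\,d\Delta_u\min\{s_{\bt'},s_\hbt\}.
\end{gathered}
\end{equation}

\emph{Proof of (b).} Let $\Delta=\Delta_\delta$. We have $d=O(\sqrt{\ln r})$, $\ln M=O(\ln r)$, and $\Delta=O(r^{-1/6}\sqrt{\ln r})$. By \eqref{eq:L2}, $c(\bt)=O(\sqrt{\ln r})$. Consider the nonrandom set
\[
\mathcal U=\Big\{\bt'\in\Theta:\ \sup_{u\in J}|\bn_{\bt'}(u)-\bn_\bt(u)|\leq124\Delta\Big\}.
\]
Uniformly in $\bt'\in\mathcal U$, formula \eqref{eq:dud} gives $\E|K_{\bt'}(\bZ)-K_\bt(\bZ)|\to0$. Formula \eqref{eq:L2} with $\bs\zeta=\bx-\bZ$ gives $\E|K_{\bt'}(\bx)-K_{\bt'}(\bZ)|\to0$, also uniformly. Since $p_r\to0$, it follows from \eqref{eq:sep} that
\begin{equation}\label{eq:cc}
\sup_{\bt'\in\mathcal U}\big(|c_r(\bt')-c(\bt)|+|c(\bt')-c(\bt)|\big)\to0.
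\end{equation}

The event $\Omega_r=\{D_\bt(\bx)\leq d\}$ has probability $1-p_r$. For large $r$, formula \eqref{eq:lin} holds on $\Omega_r$ for the true parameter and for every $\bt'\in C$. Thus $C\subseteq\mathcal U$, and for all $\bt'\in C$ and $u\in J$,
\begin{equation}\label{eq:incl}
\frac{\sqrt r\,|Q_{\bt'}(u)-Q_\hbt(u)|}{s_\bt(u)}\leq e^{124\Delta}\big(c_r(\bt')+100\,d\Delta\big)\leq c(\bt)+o(1),
\end{equation}
with a nonrandom $o(1)$. This proves (b).

\emph{Proof of (c).} Let $K^*=\sup_{u\in J}\sqrt r\,|Q_\hbt(u)-Q_\bt(u)|/s_\bt(u)$. By \eqref{eq:lin} and the coupling, $K^*=K_\bt(\bZ)+o_P(1)$. The anti-concentration inequality for Gaussian processes with unit variance (\cite{CCK}, Corollary 2.1) states that
\[
\sup_tP(|K_\bt(\bZ)-t|\leq\eta)\leq4\eta\,(\E K_\bt(\bZ)+1).
\]
For fixed $\delta$, the expectation is bounded by \eqref{eq:L2}. Hence $P(K^*\leq c(\bt)+o(1))\to1-p$ for every nonrandom null sequence $o(1)$.

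On $\Omega_r$, coverage by $B_1$ implies $K^*\leq c(\bt)+o(1)$ by \eqref{eq:incl}. With (a), this proves the first claim. On $\Omega_r$, we also have $c(\hbt)s_\hbt/s_\bt=c(\bt)+o(1)$ uniformly on $J$, by \eqref{eq:lin} and \eqref{eq:cc}. This proves the second.

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that $P_\bt(W_\bt(B^{(r)})\leq c(\bt)-\eta)\to1$ along a subsequence. Here $M$ and $c(\bt)$ are bounded. By \eqref{eq:dud}, $K_\bt(\bZ)$ can be approximated in $L^1$, to any given accuracy, by a maximum over a net whose size $N$ does not depend on $r$. By \eqref{eq:sep}, applied with $\eta/4$, we can thus choose $u_1,\dots,u_N\in J$, depending on $r$, such that
\[
\sup_rP\Big(\max_i|\langle\bn_\bt(u_i),\bZ\rangle|\leq c(\bt)-\eta/2\Big)<1-p.
\]
Along a further subsequence, $c(\bt)\to c_0\geq\eta$, and the Gram matrix of the $\bn_\bt(u_i)$ tends to some $\Sigma$ with unit diagonal. For the cube $\mathcal S=\{\bs z\in\R^N:\max_i|z_i|\leq c_0-\eta/2\}$, we obtain
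\begin{equation}\label{eq:cube}
\mathcal N(\bs0,\Sigma)(\mathcal S^c)>p.
\end{equation}

Equip the range of $\Sigma$ with the inner product $\bs h^\top\Sigma\bs h'$. For $\bs h$ in this space, let $\bv=\sum_ih_i\bn_\bt(u_i)$ and $\theta_j(\bs h)=\theta_j/(1-v_j/\sqrt r)$. Then $|\bv|^2\to\bs h^\top\Sigma\bs h$. The log-likelihood ratio of $\bt(\bs h)$ to $\bt$ is
\[
\sum_j\big(r\ln(1-v_j/\sqrt r)+\sqrt r\,v_jG_j\big)=\langle\bv,\bx\rangle-\tfrac12|\bv|^2+O(|\bv|^3/\sqrt r).
\]
By the coupling, $\langle\bv,\bx\rangle=\langle\bv,\bZ\rangle+o_P(1)$. These experiments are therefore locally asymptotically normal, whatever the growth of $m$, and the laws under $\bt(\bs h)$ are contiguous to those under $\bt$. By Lemma \ref{la:curv}(b),
\[
\bs k_r(\bs h):=\Big(\frac{\sqrt r\,(Q_{\bt(\bs h)}(u_i)-Q_\bt(u_i))}{s_\bt(u_i)}\Big)_{i\leq N}\to\Sigma\bs h.
\]

The local asymptotic minimax theorem (\cite{VW}, Theorem 3.11.5) applies with the subconvex loss $1_{\mathcal S^c}$. It states that all estimators $\hat{\bs k}_r$ satisfy
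\[
\sup_{I\text{ finite}}\ \liminf_r\ \max_{\bs h\in I}P_{\bt(\bs h)}\big(\hat{\bs k}_r-\bs k_r(\bs h)\notin\mathcal S\big)\geq\mathcal N(\bs0,\Sigma)(\mathcal S^c).
\]
Take for $\hat{\bs k}_r$ the midpoints of the intervals $B^{(r)}(u_i)$, centred and scaled as in $\bs k_r$, with arbitrary values for empty or unbounded intervals. By contiguity, $W_\bt(B^{(r)})\leq c_0-\eta/2$ with $P_{\bt(\bs h)}$-probability tending to $1$. Since the band covers $F_{\bt(\bs h)}$ with probability at least $1-p$, the left-hand side is at most $p$. This contradicts \eqref{eq:cube}.

\subsection{Proof of Theorem \ref{thm:crit}}

(a) For a unit vector $\bn$ and $|t|<\sqrt r$, we have $\ln\E e^{t\langle\bn,\bx\rangle}\leq t^2/(2-2|t|/\sqrt r)$. Applying Doob's inequality to the exponential of the partial sums and optimizing over $t$ (see \cite{BLM}, Section 2.4) gives
\[
P\Big(\max_k\Big|\sum_{j\leq k}\nu_j\xi_j\Big|>\sqrt{2y}+y/\sqrt r\Big)\leq2e^{-y}.
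\]
By \eqref{eq:cells} with $\tau=1/y$, it follows that $P(K_\bt(\bx)>\bar c_r)\leq2(1+y\ln M)e^{-y}=p/2$. As $p_r\leq p/2$, we obtain $c_r(\bt)\leq\bar c_r$. The same argument for $\bZ$ bounds $c(\bt)$. Formula \eqref{eq:outer} now follows from \eqref{eq:lin}.

(b) For $L\geq1$, we have $L\leq M\leq72L^3$. Hence $y\sim\ln\ln L$, and (a) gives the upper bound.

For the lower bound, consider the parallel system. Up to order and scale, $\lambda_j=j$ and $F(x)=(1-e^{-x})^m$. By \eqref{eq:omega}, $w_1(1/2)\geq1/4$, while $w_1(u)\leq Q(u)\to0$ as $u\to0$. For each integer $k\in[4,L]$, there is thus some $u_k\leq1/2$ with $w_1(u_k)=1/k$. Since $g_1\leq F$, we have at $x=Q(u_k)$
\[
-\ln u_k\leq\frac m{e^x-1}=\frac{f(x)}{F(x)}\leq\frac1{w_1(u_k)}=k\leq\ln(1/\delta).
\]
Hence $u_k\in J$. By \eqref{eq:a}, $a_j(u_k)\geq1/2$ for $j\leq k$, so $V(u_k)\geq k/4$. For $k<k'$, formula \eqref{eq:a} also gives
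\[
\langle\bs a(u_k),\bs a(u_{k'})\rangle\leq1+\sum_{i\geq1}\min\{1,k/i\}\min\{1,k'/i\}\leq k\,(3+\ln(k'/k)).
\]
Therefore $\langle\bn(u_k),\bn(u_{k'})\rangle\leq4\sqrt{k/k'}\,(3+\ln(k'/k))$.

Given $\varrho\in(0,1)$, choose an integer $b\geq4$ such that this bound is at most $\varrho$ whenever $k'/k\geq b$. Let $k$ run through $b,b^2,\dots,b^N$, where $N=\lfloor\ln L/\ln b\rfloor$. The variables $\langle\bn(u_k),\bZ\rangle$ are standard normal with correlations at most $\varrho$. By Slepian's inequality \cite{Sle}, their maximum is stochastically at least $\sqrt\varrho\,Z_0'+\sqrt{1-\varrho}\,\max_{1\leq i\leq N}Z_i'$ with independent standard normal $Z_i'$. Thus $c(\bt)\geq(1-o(1))\sqrt{2(1-\varrho)\ln\ln L}$. Letting $\varrho\downarrow0$ completes the proof.

\subsection{Proof of Theorem \ref{thm:closed}}

The vector $\bs\pi=\bw_\bt(u)/Q_\bt(u)$ is a nonincreasing probability vector, and hence a mixture of the uniform distributions on the sets $\{1,\dots,k\}$. So it suffices to prove
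\begin{equation}\label{eq:means}
\prod_jG_j^{\pi_j}\leq\frac{Q_\hbt(u)}{Q_\bt(u)}\leq\Big(\sum_j\pi_jG_j^\beta\Big)^{1/\beta},
\end{equation}
where the right inequality is claimed for $u\leq1-\delta$.

The variables $\ln E_j$ have log-concave densities, and the condition $\sum_j\theta_jE_j\leq x$ defines a convex set in the logarithms of all its variables. By Pr\'ekopa's theorem, $F_\bt(x)$ is log-concave in $(\ln\bt,\ln x)$. Hence $\ln Q_\bt(u)$ is convex in $\ln\bt$. Its gradient is $\bs\pi$, which gives the left inequality.

For the right inequality, let $x'\to\infty$ in \eqref{eq:kappa}. Since $e^{\lambda_1x'}f(x')$ is nondecreasing, we get $\kappa\geq-\lambda_1$. The variance in \eqref{eq:var} is unchanged when $\bar v=\sum_j\pi_jv_j$ is subtracted from every $v_j$. Moreover, $2\lambda_1w_j\leq2\omega\leq\beta-1$ by \eqref{eq:omega}. At every parameter, the second derivative in Lemma \ref{la:curv}(a) is therefore at most
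\[
2\lambda_1\sum_jw_j^2(v_j-\bar v)^2\leq(\beta-1)\,Q\,\Big(\sum_j\pi_jv_j^2-\bar v^2\Big).
\]
Now follow the path $\theta_j(t)=\theta_j(1+t(G_j^\beta-1))^{1/\beta}$, $t\in[0,1]$, from $\bt$ to $\hbt$. With $v_j=\theta_j'(t)/\theta_j(t)$, we have $\theta_j''(t)=(1-\beta)v_j^2\theta_j(t)$. Along the path, the chain rule gives $Q'=Q\bar v$ and $Q''\leq-(\beta-1)Q\bar v^2$. Hence
\[
(Q^\beta)''=\beta Q^{\beta-2}\big((\beta-1)Q'^2+QQ''\big)\leq0.
\]
The concave function $Q^\beta$ lies below its tangent at $t=0$. At $t=1$, this is the right inequality in \eqref{eq:means}.

\begin{thebibliography}{99}\small
\bibitem{BalBeuKam} Balakrishnan N, Beutner E, Kamps U. Modeling parameters of a load-sharing system through link functions in sequential order statistics models and associated inference. IEEE Trans Reliab. 2011;60:605--611.
\bibitem{BedKoeMie} Bedbur S, K\"ohne J, Mies F. Simultaneous nonparametric confidence bands for load-sharing systems. arXiv:2504.21219; 2025.
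\bibitem{BedMie} Bedbur S, Mies F. Confidence bands for exponential distribution functions under progressive type-II censoring. arXiv:2106.02727; 2021.
\bibitem{BerBoo} Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. J Amer Statist Assoc. 1994;89:1012--1016.
\bibitem{BonPal} Bon JL, P\u{a}lt\u{a}nea E. Ordering properties of convolutions of exponential random variables. Lifetime Data Anal. 1999;5:185--192.
\bibitem{BLM} Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford University Press; 2013.
\bibitem{Bue} Buehler RJ. Confidence intervals for the product of two binomial parameters. J Amer Statist Assoc. 1957;52:482--493.
\bibitem{CheIle} Cheng RCH, Iles TC. Confidence bands for cumulative distribution functions of continuous random variables. Technometrics. 1983;25:77--86.
\bibitem{CCK} Chernozhukov V, Chetverikov D, Kato K. Anti-concentration and honest, adaptive confidence bands. Ann Statist. 2014;42:1787--1818.
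\bibitem{CraKam} Cramer E, Kamps U. Sequential $k$-out-of-$n$ systems. In: Handbook of Statistics, Vol.\ 20. Elsevier; 2001. p.\ 301--372.
\bibitem{DarErd} Darling DA, Erd\H{o}s P. A limit theorem for the maximum of normalized sums of independent random variables. Duke Math J. 1956;23:143--155.
\bibitem{Fre} Frey J, Marrero O, Norton D. Minimum-area confidence sets for a normal distribution. J Statist Plann Inference. 2009;139:1023--1032.
\bibitem{Gou} Gouri\'eroux C, Laurent JP, Scaillet O. Sensitivity analysis of values at risk. J Empir Finance. 2000;7:225--245.
\bibitem{JenMee} Jeng SL, Meeker WQ. Parametric simultaneous confidence bands for cumulative distributions from censored data. Technometrics. 2001;43:450--461.
\bibitem{Kam} Kamps U. A concept of generalized order statistics. J Statist Plann Inference. 1995;48:1--23.
\bibitem{KanSri} Kanofsky P, Srinivasan R. An approach to the construction of parametric confidence bands on cumulative distribution functions. Biometrika. 1972;59:623--631.
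\bibitem{Kar} Karlin S. Total positivity. Stanford University Press; 1968.
\bibitem{KolWah} Koltchinskii V, Wahl M. Functional estimation in log-concave location families. arXiv:2108.00263; 2021.
\bibitem{Lec} Leckey K, M\"uller CH, Szugat S, Maurer R. Prediction intervals for load-sharing systems in accelerated life testing. Qual Reliab Eng Int. 2020;36:1895--1915.
\bibitem{Li} Li Z. Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711; 2026.
\bibitem{MieBed17} Mies F, Bedbur S. On the coverage probabilities of parametric confidence bands for continuous distribution and quantile functions constructed via confidence regions for a location-scale parameter. Ann Inst Statist Math. 2017;69:925--944.
\bibitem{MieBed20} Mies F, Bedbur S. Exact semiparametric inference and model selection for load-sharing systems. IEEE Trans Reliab. 2020;69:863--872.
\bibitem{Nai} Nair VN. Confidence bands for survival functions with censored data: a comparative study. Technometrics. 1984;26:265--275.
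\bibitem{NesNem} Nesterov Y, Nemirovskii A. Interior-point polynomial algorithms in convex programming. SIAM; 1994.
\bibitem{Pre} Pr\'ekopa A. On logarithmic concave measures and functions. Acta Sci Math (Szeged). 1973;34:335--343.
\bibitem{Rio} Rio E. Upper bounds for minimal distances in the central limit theorem. Ann Inst Henri Poincar\'e Probab Stat. 2009;45:802--817.
\bibitem{Sle} Slepian D. The one-sided barrier problem for Gaussian noise. Bell System Tech J. 1962;41:463--501.
\bibitem{VW} van der Vaart AW, Wellner JA. Weak convergence and empirical processes. Springer; 1996.
\bibitem{Yu} Yu Y. Some stochastic inequalities for weighted sums. Bernoulli. 2011;17:1044--1053.
\end{thebibliography}

\end{document}
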